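# A One-Inequality Proof that the Affine Dense Kernel is Reproducing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel models of control-affine systems can be made affine in the input, which keeps controller synthesis tractable. Kazemian, Sattar and Dean (2024) introduced the Affine Dense (AD) kernel for this purpose and proved that it is a reproducing kernel. We give a proof that consists of one application of the Cauchy–Schwarz inequality, which bounds the quadratic form of the kernel below by a perfect square. It uses no auxiliary kernels, operator square roots, tensor products or random processes. It also shows that shift invariance is unnecessary, and it identifies exactly how far normalization can be relaxed. For completeness, we include a short derivation of the accompanying random feature guarantees.

## 1. Introduction

Optimization-based controllers are easiest to compute when the model is affine in the control input. In kernel regression, this structure can be built into the kernel, as in the *Affine Dot Product (ADP) kernel* of Castañeda et al. (2021). Random features (Rahimi and Recht, 2007) then reduce the cost of training. Kazemian et al. (2024) gave random features for the ADP kernel, along with a more compact basis that corresponds to their *Affine Dense (AD) kernel*. The compact basis has since been used in safe reinforcement learning (Zhou et al., 2026).

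The main theorem of Kazemian et al. (2024) states that the AD kernel is a reproducing kernel. The difficulty comes from cross terms, of either sign, that couple different input channels. Their proof splits the kernel into two parts, and handles one part using an operator square root and the validity of the ADP kernel. The same cross terms occur in an older construction, the *Markov product* of Bożejko (1989), whose positivity was reproved by Obata (2011) and Qiu (2019).

We show that the cross terms can be left untouched (Section 3). Every quadratic form of the AD kernel equals the left side of

$$
\sum_i\|f_i\|^2+\sum_{i\ne j}f_i(0)f_j(0)\;\ge\;\Big(\sum_i f_i(0)\Big)^2
$$

for suitable functions $f_i$, and the inequality holds because $\|f_i\|\ge|f_i(0)|$. Section 3.3 compares this argument with the earlier ones and says what it shares with them. In Section 4, a case study applies it to kernels that are not normalized. Complete proofs are in Appendix A.

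## 2. Problem Setting and Preliminaries

States $x$ lie in $\mathcal X\subseteq\mathbb R^n$ and inputs $u$ lie in $\mathcal U\subseteq\mathbb R^m$, where $m\ge1$. For $s=(x,u)$ we write

$$
y=(u_1,\dots,u_m,1)\in\mathbb R^{m+1},
$$

and likewise $y'$ for $s'=(x',u')$. The indices $i,j$ range over $1,\dots,m+1$. All kernels are real valued.

### 2.1 From Quadratic Forms to Reproducing Kernels

A function $k:\mathcal S\times\mathcal S\to\mathbb R$ is a *reproducing kernel* if there is a Hilbert space $\mathcal H$ of functions on $\mathcal S$ such that

$$
k(\cdot,s)\in\mathcal H\quad\text{and}\quad f(s)=\langle f,k(\cdot,s)\rangle\qquad\text{for all } s\in\mathcal S,\ f\in\mathcal H.
$$

In particular, $\langle k(\cdot,s),k(\cdot,s')\rangle=k(s,s')=k(s',s)$. The only result about kernels that we import is the standard criterion below, on which the original proof also relies.

**Moore–Aronszajn theorem** (Aronszajn, 1950). *A symmetric function $k:\mathcal S\times\mathcal S\to\mathbb R$ is a reproducing kernel if and only if $\sum_{a,b=1}^Nc_ac_b\,k(s_a,s_b)\ge0$ for all $N$, all $s_1,\dots,s_N\in\mathcal S$ and all $c_1,\dots,c_N\in\mathbb R$.*

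We are given one reproducing kernel $k_i$ for each channel, with Hilbert space $\mathcal H_i$. As in Kazemian et al. (2024), these kernels are evaluated at the origin, so their domain is understood to contain $\mathcal X\cup\{0\}$. We abbreviate $k_i(x):=k_i(x,0)$. A kernel on $\mathbb R^n$ is *shift invariant* if $k_i(x,x')=k_i(x-x')$, and *normalized* if $k_i(0)=1$.

### 2.2 Random Fourier Features

This subsection is needed only for Theorem 2. Suppose that there are probability distributions $p_i$ on $\mathbb R^n$ with

$$
k_i(x,x')=\mathbb E_{\vartheta\sim p_i}\big[e^{\mathrm i\,\vartheta^\top(x-x')}\big],\qquad x,x'\in\mathbb R^n. \tag{1}
$$

For an even integer $D$, draw mutually independent frequencies $\vartheta_{i,\ell}\sim p_i$ and set

$$
\psi_i(x)=\sqrt{2/D}\,\big(\sin(\vartheta_{i,\ell}^\top x),\ \cos(\vartheta_{i,\ell}^\top x)\big)_{\ell=1}^{D/2}\in\mathbb R^D. \tag{2}
$$

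## 3. Positivity for Control-Affine Modelling

We first recall the bases and kernels, then state the guarantees, and finally compare proofs.

### 3.1 Control-Affine Bases and Kernels

**Definition 1 (ADP and AD bases; Kazemian et al., 2024).** The ADP basis stacks the weighted features, and the AD basis adds them:

$$
\phi_c(s)=\big(y_i\psi_i(x)\big)_{i=1}^{m+1}\in\mathbb R^{D(m+1)},\qquad \phi_d(s)=\sum_i y_i\psi_i(x)\in\mathbb R^D.
$$

**Definition 2 (ADP and AD kernels; Castañeda et al., 2021; Kazemian et al., 2024).** The ADP kernel is $k_c(s,s')=\sum_i y_iy_i'\,k_i(x,x')$. The AD kernel is

$$
k_d(s,s')=\sum_i y_iy_i'\,k_i(x,x')+\sum_{i\ne j}y_iy_j'\,k_i(x)k_j(x'). \tag{3}
$$

Equivalently, $k_d(s,s')=y^\top M(x,x')\,y'$, where $M(x,x')$ has diagonal entries $k_i(x,x')$ and off-diagonal entries $k_i(x)k_j(x')$. This matrix is written $\boldsymbol D+\boldsymbol A$ in the original paper.

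### 3.2 Representation Guarantees

**Theorem 1 (AD kernel).** *Let $k_1,\dots,k_{m+1}$ be reproducing kernels with $k_i(0,0)\le1$. Then $k_d$ is a reproducing kernel on $\mathcal X\times\mathcal U$.*

The theorem of Kazemian et al. (2024) is the case in which every $k_i$ is normalized and shift invariant.

The proof, in Appendix A.1, collects the coefficients of channel $i$ into one function $f_i\in\mathcal H_i$. The two sums in (3) then become the two sums displayed in the introduction.

The AD kernel is of interest because it is the expected inner product of the AD basis. The next theorem combines the two approximation theorems of Kazemian et al. (2024).

**Theorem 2 (ADP and AD approximation).** *Under (1) and (2), for all $s,s'\in\mathcal X\times\mathcal U$,*

$$
\mathbb E[\phi_c(s)^\top\phi_c(s')]=k_c(s,s'),\qquad \mathbb E[\phi_d(s)^\top\phi_d(s')]=k_d(s,s').
$$

The proof, in Appendix A.2, uses independence just as the original does. It works directly with the real features, whose means are all multiples of one unit vector.

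### 3.3 Comparison of Proofs

We know of four other routes to the normalized, shift invariant case of Theorem 1.

**Operator square roots.** Kazemian et al. (2024) first show that $k_i(x,x')-k_i(x)k_i(x')$ is a kernel. To do so, they introduce an operator, check that it is bounded, positive and self-adjoint, and take its square root. They then decompose $k_d$, cite Castañeda et al. (2021) for one summand, construct a feature map for the other, and use closure under sums.

**Gaussian processes.** Glue $m+1$ copies of $\mathcal X\cup\{0\}$ at the origin. Then $M_{ij}(x,x')$ is the iterated Markov product of the $k_i$, evaluated at $x$ in copy $i$ and $x'$ in copy $j$. The theorem therefore follows from Bożejko (1989, Theorem 4.1) by induction and summation against the weights $y_iy_j'$. Qiu (2019) proves Bożejko's result by forming Schur complements and realizing them as covariances of independent Gaussian processes.

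**Tensor products.** The entry $M_{ij}(x,x')$ is also a value of the product kernel $\prod_r k_r(z_r,z_r')$. Take $z_i=x$ and $z_j'=x'$, and set every other block to zero. As we recall it, this restriction is the idea of Obata (2011). The route is short, but it needs the Schur product theorem, an embedding in a larger space, and again a summation against the weights.

**Fourier representation.** Theorem 2 writes $k_d$ as an average of kernels. Obtaining (1), however, requires Bochner's theorem and continuity. This excludes, for instance, the normalized shift invariant kernel $\mathbf 1\{x=x'\}$.

The proof in Appendix A.1 needs none of these constructions. Its one estimate, $|f(0)|\le\|f\|$, is the textbook bound on point evaluation. For a normalized kernel, that bound is equivalent to the auxiliary claim of Kazemian et al. and to the positivity of Qiu's Schur complement, so the underlying fact is shared with both. The simplification comes from using it as a scalar inequality. In that form it takes one line to prove, and it finishes the argument for all channels at once.

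We have not consulted the full texts of Bożejko (1989) and Obata (2011), and we claim no priority for this estimate in the theory of Markov products.

## 4. Case Study: Kernels without Normalization

In Gaussian process regression, the amplitudes $\kappa_i:=k_i(0,0)$ are often fitted to data, so they may exceed one. The same argument shows that validity of the AD kernel is then decided at the single state $x=0$. Let $G=M(0,0)$, so that $G_{ii}=\kappa_i$ and $G_{ij}=\kappa_i\kappa_j$ for $i\neq j$.

**Proposition 3 (Exact criterion).** *Let the $k_i$ be reproducing kernels with $\kappa_i>0$. If $G$ is positive semidefinite, then $k_d$ is a reproducing kernel. The converse holds whenever $0\in\mathcal X$ and $\mathcal U$ contains $m+1$ affinely independent points.*

**Example.** If all amplitudes equal $\kappa>0$, then $G=\kappa(1-\kappa)I+\kappa^2\mathbf 1\mathbf 1^\top$. This matrix is positive semidefinite exactly when $\kappa\le1$, so the constant in Theorem 1 is sharp. Concretely, for $m=1$ and $s=(0,-1)$ we have $k_d(s,s)=2\kappa(1-\kappa)$, which is negative when $\kappa>1$.

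## 5. Conclusion

The AD kernel is reproducing because its diagonal terms are large enough to complete its cross terms to a square. This uses only the bound on evaluation at the origin, so the individual kernels need not be continuous or shift invariant. A natural next question is which kernels in this larger class admit random features as inexpensive as (2).

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 1

The function (3) is symmetric in $s$ and $s'$. Given points $s_a=(x_a,u_a)$ and real numbers $c_a$ for $a=1,\dots,N$, write $y_a=(u_a,1)$ and put

$$
f_i=\sum_a c_a\,y_{a,i}\,k_i(\cdot,x_a)\in\mathcal H_i .
$$

Then $\|f_i\|^2=\sum_{a,b}c_ac_b\,y_{a,i}y_{b,i}\,k_i(x_a,x_b)$ and $f_i(0)=\sum_a c_a\,y_{a,i}\,k_i(x_a)$, so (3) gives

$$
\sum_{a,b}c_ac_b\,k_d(s_a,s_b)=\sum_i\|f_i\|^2+\sum_{i\ne j}f_i(0)f_j(0). \tag{4}
$$

By the Cauchy–Schwarz inequality,

$$
f_i(0)^2=\langle f_i,k_i(\cdot,0)\rangle^2\le k_i(0,0)\,\|f_i\|^2. \tag{5}
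$$

Since $k_i(0,0)\le1$, the right side of (4) is at least $\big(\sum_i f_i(0)\big)^2\ge0$. By the Moore–Aronszajn theorem, $k_d$ is a reproducing kernel. ∎

### A.2 Proof of Theorem 2

Since $k_i$ is real, (1) gives $\mathbb E\cos(\vartheta_{i,\ell}^\top v)=k_i(v)$ and $\mathbb E\sin(\vartheta_{i,\ell}^\top v)=0$ for every $v\in\mathbb R^n$. By the subtraction formula for the cosine,

$$
\mathbb E[\psi_i(x)^\top\psi_i(x')]=\frac2D\sum_{\ell=1}^{D/2}\mathbb E\cos\big(\vartheta_{i,\ell}^\top(x-x')\big)=k_i(x,x').
$$

Moreover, $\mathbb E\psi_i(x)=k_i(x)\,w$, where $w=\sqrt{2/D}\,(0,1,\dots,0,1)$ is a unit vector. For $i\ne j$, independence gives

$$
\mathbb E[\psi_i(x)^\top\psi_j(x')]=(\mathbb E\psi_i(x))^\top(\mathbb E\psi_j(x'))=k_i(x)k_j(x').
$$

Multiply these identities by $y_iy_i'$ and $y_iy_j'$ respectively. Summing the diagonal terms gives the ADP identity, and summing all terms gives the AD identity. ∎

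### A.3 Proof of Proposition 3

Neither (4) nor (5) uses a bound on $k_i(0,0)$. Put $v_i=f_i(0)/\kappa_i$. Then (5) reads $\|f_i\|^2\ge\kappa_iv_i^2$, so the right side of (4) is at least

$$
\sum_i\kappa_iv_i^2+\sum_{i\ne j}\kappa_i\kappa_jv_iv_j=v^\top Gv .
$$

This proves the first assertion.

For the converse, take affinely independent inputs $u_1,\dots,u_{m+1}\in\mathcal U$. The matrix $Y$ with rows $(u_a,1)$ is invertible, and the Gram matrix of $k_d$ at the points $(0,u_a)$ is $YGY^\top$. If $k_d$ is a reproducing kernel, this Gram matrix is positive semidefinite, and hence so is $G$. ∎
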